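# The Oracle and Sample Complexity of Boosting for Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Globus-Harris, Harrison, Kearns, Roth and Sorrell showed that, under a $\gamma$-weak learning condition, squared error regression can be boosted to within $2\gamma$ of Bayes optimality without relabelling examples. Their algorithm makes $O(\gamma^{-4})$ calls to the weak learner, and their generalization bound asks for $\tilde O(d\gamma^{-8})$ examples when the pseudodimension is $d$. We determine the optimal order of both costs. Under the same condition and for the same accuracy, $\Theta(\gamma^{-3/2})$ calls are necessary and sufficient, and the minimax sample complexity is $\tilde\Theta(d\gamma^{-11/6})$ for $d\ge\gamma^{-1/3}$. We also treat a weaker condition, which asks for an improvement of $\gamma$ only where an improvement of $\varepsilon\ge64\gamma$ is available. There, excess error $2\varepsilon$ costs $\Theta(\gamma^{-3/2}\log(1/\varepsilon))$ calls and $\tilde\Theta(d/(\gamma\varepsilon))$ examples.

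## 1 Introduction

We ask how much it costs to turn weak regression into nearly Bayes optimal regression. Our starting point is the work of Globus-Harris et al. (2023), which connects this task to multicalibration (Hébert-Johnson et al., 2018). They identified a weak learning condition and proved a boosting theorem under it. For classes closed under affine maps, they also showed that the exact form of the condition characterizes when multicalibration forces Bayes optimality. We strengthen their boosting theorem and prove matching lower bounds.

**Weak Learning for Regression.** The $\gamma$-weak learning condition concerns every subset $S$ of the feature space. If the Bayes predictor beats the best constant on $S$ by more than $\gamma$ in squared error, then some member of the class $\mathcal H$ must do so too. The condition says nothing about modified labels. A booster therefore cannot fit residuals, and can only choose the subsets on which to call its weak learner.

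**The Cost of Boosting.** Theorem 4.6 of Globus-Harris et al. states that their algorithm, LSBoost, reaches excess error $2\gamma$ in $2/\gamma^2$ rounds. A round calls the weak learner on about $2/\gamma^2$ level sets, so the total is $O(\gamma^{-4})$ calls. Their uniform convergence bound needs $\tilde O(d\gamma^{-8})$ examples to estimate the error of the resulting model to within $\gamma$.

### 1.1 Our Results

We use a two-parameter condition, under which the weak learner must gain $\gamma$ wherever the Bayes predictor gains $\varepsilon\ge\gamma$. The original condition is the case $\varepsilon=\gamma$. The table gives the cost of excess error $2\varepsilon$, for small $\varepsilon$.

| | Calls | Examples |
|---|---|---|
| Globus-Harris et al., $\varepsilon=\gamma$ | $O(\gamma^{-4})$ | $\tilde O(d\gamma^{-8})$ |
| This paper, $\varepsilon=\gamma$ | $\Theta(\gamma^{-3/2})$ | $\tilde\Theta(d\gamma^{-11/6})$ for $d\ge\gamma^{-1/3}$ |
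| This paper, $\varepsilon\ge64\gamma$ | $\Theta(\gamma^{-3/2}\log\frac1\varepsilon)$ | $\tilde\Theta(d/(\gamma\varepsilon))$ |

Section 3 collects three elementary tools. In Section 4 we give a level set booster that uses $O(\gamma^{-1}\log(1/\varepsilon))$ rounds of $\lceil\gamma^{-1/2}\rceil$ calls each. When $\varepsilon=\gamma$, we remove the logarithm from the number of calls by padding queries with points that have already been learned.

In Section 5 we show that no booster can make fewer calls, up to a constant factor. For deterministic boosters, the $\Omega(\gamma^{-3/2})$ bound holds against an exact regression oracle, and hence under precisely the hypotheses of the original theorem. For $\varepsilon\ge64\gamma$, the number of rounds is optimal as well.

In Section 6 we determine the sample complexity. The upper bound $\tilde O(d/(\gamma\varepsilon))$ holds for all $d$ and all $\varepsilon\ge\gamma$. When $\varepsilon=\gamma$, padding lowers the exponent from $2$ to $11/6$.

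The two optima are attained by different algorithms. Calls are counted with access to exact expectations, as in the original theorem. The sample-optimal learner performs empirical risk minimization over a large class, and we do not claim that it is computationally efficient. For $\varepsilon=\gamma$ and $d<\gamma^{-1/3}$, our sample bounds do not match.

### 1.2 Additional Related Work

Later work has concentrated on multicalibration itself (Collina et al., 2026; Okoroafor, 2026b; Globus-Harris and Livni Navon, 2026) and on swap agnostic learning (Gopalan et al., 2023). The original argument deduces excess error $2\varepsilon$ from swap regret of order $\gamma\varepsilon$. With the rate $\tilde O((\log|\mathcal H|/n)^{2/3})$ of Okoroafor (2026a), this route gives at best $\tilde O(\log|\mathcal H|/(\gamma\varepsilon)^{3/2})$ examples, which is $\tilde O(\gamma^{-3}\log|\mathcal H|)$ when $\varepsilon=\gamma$. Our bounds are polynomially smaller.

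Boosting by splitting and merging is due to Mansour and McAllester (2002). Kalai (2004) extended it to regression, and Gopalan et al. (2022) to multicalibration. Freezing cells appears in Long and Servedio (2005). Our Algorithm 1 is a short combination of these ideas with LSBoost. Conditions that distinguish the available gain from the required gain appear in Kalai (2004) and Collina et al. (2025).

Lower bounds that reveal labels gradually are familiar from classification (Freund, 1995; Karbasi and Larsen, 2023; Lyu et al., 2024), and our bound on rounds is of that kind. Our bound on calls is larger by a factor $\gamma^{-1/2}$. It comes from a reduction to the mass movement problem of Paterson et al. (2009). Lemma 5.2 adapts their cubic bound, using an energy argument in the style of Florescu et al. (2017).

Describing a regression function through its thresholds goes back to Kalai (2007). Lemma 6.2 adapts smooth boosting (Barak et al., 2009; Shalev-Shwartz and Singer, 2010). Confidence intervals at repeated feature values are also used by Noarov and Roth (2026).

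## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times[0,1]$, where $\mathcal X$ is a standard Borel space. We make the usual measurability assumptions on function classes. Write $P(S)=\Pr[x\in S]$, $p_x=P(\{x\})$ and $f^*(x)=\mathbb E[y\mid x]$. The *excess error* of $f$ is $\operatorname{err}(f)=\mathbb E[(f-f^*)^2]$, which is its squared error minus that of $f^*$. Define
$$L_S(h)=\mathbb E[\mathbf 1_S(h-f^*)^2],\qquad W(S)=\min_{c\in\mathbb R}L_S(c)=P(S)\operatorname{Var}(f^*\mid S).$$
Since $f^*$ takes values in $[0,1]$, for $S\subseteq S'$ we have
$$W(S)\le P(S)/4,\qquad W(S)\le W(S')\le W(S)+P(S'\setminus S).\tag{1}$$

Throughout, $0<\gamma\le\varepsilon\le1/4$. We say that $h$ *succeeds* on $S$ if $L_S(h)<W(S)-\gamma P(S)$. Equivalently, conditional on $S$, it beats the best constant by more than $\gamma$ in squared error.

**Definition 2.1 (Weak Learning).** An *$(\varepsilon,\gamma)$-weak learner* is given a set $S$ and returns a function that succeeds on $S$ whenever $W(S)>\varepsilon P(S)$. Its answer may depend on earlier calls. A class $\mathcal H$ satisfies the *$(\varepsilon,\gamma)$-condition* if it contains a successful function for every such $S$.

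The $(\gamma,\gamma)$-condition is the $\gamma$-weak learning condition of Globus-Harris et al. A *regression oracle* for $\mathcal H$ returns a minimizer of $L_S$ over $\mathcal H$. It is a weak learner whenever $\mathcal H$ satisfies the condition. Like the original boosting theorem, we assume no closure properties of $\mathcal H$.

**Definition 2.2 (Booster).** A *booster* knows the marginal $P$ and may call the weak learner on sets of its choice. It may also request *statistics*: the label mean on a set, whether a call succeeded, or a random labelled example. The numbers of calls and statistics are bounded by an arbitrary function of the accuracy parameters, and only calls are charged. A booster is *deterministic* if it uses neither coins nor random examples.

LSBoost and both boosters of Section 4 are deterministic in this sense. We will use the fact that a set whose atoms have mass at most $\xi$ can be cut into $O(1/\xi)$ *pieces* of mass at most $\xi$.

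## 3 Three Tools for Level Set Boosting

The first tool is a cheaper way to round. If we calibrate before merging, a grid of width $\sqrt\gamma$ is fine enough.

**Lemma 3.1 (Regrouping).** *Given a set $A$ and a function $g$, one can use label means to partition $A$ into at most $\lceil\gamma^{-1/2}\rceil$ cells $C$ with $\sum_CW(C)\le L_A(g)+\gamma P(A)/2$.*

*Proof.* Clip $g$ to $[0,1]$ and round it to a finite grid with error at most $\gamma/8$. This increases $L_A$ by at most $\gamma P(A)/4$. Replace the value on each level set by its label mean, which does not increase $L_A$. Divide $[0,1]$ into $\lceil\gamma^{-1/2}\rceil$ equal intervals, and merge level sets whose means lie in the same interval. By the law of total variance, this costs at most another $\gamma P(A)/4$. ∎

The other two tools are useful when $\varepsilon=\gamma$. A successful function on a set whose variance barely exceeds $\gamma$ must be almost perfect there.

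**Lemma 3.2 (Crossing).** *If $S\subseteq S'$, $W(S)\le\gamma P(S)$, and $h$ succeeds on $S'$, then $L_{S'}(h)<P(S'\setminus S)$.*

*Proof.* By (1), $L_{S'}(h)<W(S')-\gamma P(S')\le W(S)+P(S'\setminus S)-\gamma P(S)\le P(S'\setminus S)$. ∎

Call $K$ a *pad* if $W(K)\le\gamma P(K)/4$.

**Lemma 3.3 (Padding).** *If $K$ is a pad and $P(B)\le\gamma P(K)/2$, then $W(K\cup B)\le\gamma P(K\cup B)$.*

*Proof.* By (1), $W(K\cup B)\le\gamma P(K)/4+\gamma P(K)/2$. ∎

## 4 An Algorithm (For Boosting With Few Calls)

The booster maintains a partition of $\mathcal X$ into *active* and *retired* cells, and predicts the label mean on each cell. Null cells are ignored. Its basic step is the following.

> **Algorithm 1: Sweep**
> 1. Call the weak learner on each active cell $C$, obtaining $h_C$.
> 2. Retire every cell on which $h_C$ does not succeed.
> 3. Let $A$ be the union of the remaining active cells, and let $g=h_C$ on each of them.
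> 4. Apply Lemma 3.1 to $A$ and $g$ to obtain the new active cells.

### 4.1 Analysis for General Weak Learners

Let $\Phi$ be the sum of $W(C)$ over active cells. Retired cells have $W(C)\le\varepsilon P(C)$, so the excess error is at most $\varepsilon+\Phi$.

**Theorem 4.1.** *Fix any distribution, any $(\varepsilon,\gamma)$-weak learner and any $\tau\in(0,1)$. Starting from the single active cell $\mathcal X$, $\lceil\ln(1/\tau)/(2\gamma)\rceil$ sweeps give excess error at most $\varepsilon+\tau$. Each sweep makes at most $\lceil\gamma^{-1/2}\rceil$ calls, which can be made in parallel.*

*Proof.* Let $\Phi'$ and $a'$ be the potential and the active mass after a sweep. By Lemma 3.1, $\Phi'\le\sum_C(W(C)-\gamma P(C)/2)$, where the sum is over successful cells. Since $P(C)\ge4W(C)$, this gives both
$$\Phi'\le(1-2\gamma)\Phi\qquad\text{and}\qquad\Phi'\le\Phi-\gamma a'/2.\tag{2}$$
The first inequality proves the theorem. ∎

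The active mass never increases. So the second inequality in (2) shows that $k$ sweeps, started at potential $\Phi$, leave
$$\text{active mass}\le\frac{2\Phi}{\gamma k}.\tag{3}$$

### 4.2 Analysis Under the Original Condition

**Theorem 4.2.** *For $0<\tau\le\gamma$, there is a deterministic booster that, on any distribution and with any $(\gamma,\gamma)$-weak learner, reaches excess error $\gamma+\tau$ with $O(\gamma^{-3/2}\log(2\gamma/\tau))$ calls. In particular, $O(\gamma^{-3/2})$ calls suffice for excess error $2\gamma$.*

*Proof.* Since $\varepsilon=\gamma$, a call on $S$ succeeds if and only if $W(S)>\gamma P(S)$. By (2), it suffices to reach $\Phi\le4\gamma$ with $O(\gamma^{-3/2})$ calls.

Let $\xi=\gamma^2/10^4$. Retire each atom of mass greater than $\xi$ as its own cell, and make the remainder one active cell. Run $\lceil1/\gamma\rceil$ sweeps. By (3), the union $A$ of the active cells now has mass at most $1/2$.

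*Finding a pad.* Group the retired cells by their label means, using $\lceil10/\sqrt\gamma\rceil$ equal intervals. The union $G$ of the heaviest group has $P(G)\ge\sqrt\gamma/22$ and $W(G)\le(\gamma+\gamma/400)P(G)$. We look for $h$ with
$$L_G(h)\le\gamma P(G)/400.\tag{4}$$

Call the learner on $G$. If the call succeeds, its answer satisfies (4). Otherwise call it on $G\cup A$. If that call fails too, then $\Phi\le W(A)\le\gamma$ and we are done. In the remaining case, form a chain from $G$ to $G\cup A$ by adding pieces of mass at most $\xi$. With $O(\log(1/\gamma))$ calls, binary search finds a failing set whose successor succeeds. Lemma 3.2 gives $L_G(h)\le\xi$, which implies (4).

Conditional on $G$, the standard deviation of $h$ is at most $2\sqrt\gamma$. By Chebyshev's inequality, $h$ lies in an interval of length $8\sqrt\gamma$ on three quarters of $G$. Hence it lies in an interval of length $\sqrt\gamma/2$ on a set $K\subseteq G$ with $P(K)\ge P(G)/25$. By (4), the root mean square distance on $K$ from $f^*$ to the midpoint of that interval is at most $\sqrt\gamma/4+5\sqrt\gamma/20=\sqrt\gamma/2$. So $K$ is a pad, and
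$$b:=\gamma P(K)/2\ge\gamma^{3/2}/1100.$$

*Using the pad.* We run stages $j=1,\dots,J$, where $J=\lceil\log_2\gamma^{-1/2}\rceil$. Note that $\xi\le2^{-J}b$. Stage $j$ begins with an active set $A$ of mass at most $2^{-j}$ and builds a function $g$ on $A$.

Cut $A$ into an ordered list of pieces of mass at most $\xi$. Let $A'$ consist of the pieces on which $g$ is still undefined, and let $B(s)$ be the longest prefix of $A'$ of mass at most $s$. By Lemma 3.3, the learner fails on $K\cup B(b)$. Call it on $K\cup B(2^ib)$ for $i=1,2,\dots$, until it succeeds or the prefix is all of $A'$.

Suppose it succeeds at index $i$. Bisect $[2^{i-1}b,2^ib]$ exactly $j$ times. This gives $s'$ and $s''=s'+2^{i-1-j}b$, with a failure at $s'$ and a successful answer $h$ at $s''$. The set $B=B(s'')$ strictly contains $B(s')$. Therefore $P(B)>s'\ge2^{i-1}b$ and $P(B(s'))>s'-\xi$. By Lemma 3.2,
$$L_B(h)\le s''-s'+\xi\le2^{1-j}P(B).$$
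We have spent $i+j\le(j+1)P(B)/b$ calls. Set $g=h$ on $B$ and repeat with the remaining pieces.

If instead the learner fails on $K\cup A'$, then $W(A')\le\gamma$. We set $g$ to the label mean on $A'$, which completes $g$. This last pass uses at most $1+P(A')/b$ calls.

Now apply Lemma 3.1 to $A$ and $g$. The new active cells have $\Phi\le2\cdot4^{-j}+2\gamma$. If $j=J$, this is at most $4\gamma$. If $j<J$, it is at most $4^{1-j}$, and by (3), $\lceil2^{4-j}/\gamma\rceil$ sweeps bring the active mass down to $2^{-j-1}$. The stages together make at most
$$\sum_{j=1}^J\left(\frac{(j+1)2^{-j}}b+1+\lceil\gamma^{-1/2}\rceil\left\lceil\frac{2^{4-j}}\gamma\right\rceil\right)=O(\gamma^{-3/2})$$
calls. ∎

## 5 When Fewer Calls Cannot Suffice

We now show that both boosters are optimal. The reason is that a weak learner can answer by repeating what the booster already knows. It has to reveal something new only about points on which the booster's current estimates nearly agree.

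**Theorem 5.1.** *There is an absolute constant $c_0>0$ such that the following hold for $\gamma\le\varepsilon\le c_0$.*

1. *For every booster making at most $c_0\gamma^{-3/2}$ calls, there are a distribution and a $(\gamma,\gamma)$-weak learner on which its excess error is at least $1/2500$ with probability at least $0.99$. If the booster is deterministic, the weak learner can be a regression oracle for a finite class satisfying the $(\gamma,\gamma)$-condition.*
2. *Let $\varepsilon\ge64\gamma$. Suppose a booster makes at most $c_0\gamma^{-3/2}\ln(1/\varepsilon)$ calls, or uses at most $c_0\gamma^{-1}\ln(1/\varepsilon)$ rounds of parallel calls. Then for some distribution and $(\varepsilon,\gamma)$-weak learner, its excess error exceeds $2\varepsilon$ with probability at least $0.99$. This remains true if calls may use arbitrary reweightings of $\mathcal X$ in place of subsets.*

### 5.1 The Hard Distributions

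Let $m$ be the largest even integer at most $1/(32\sqrt\gamma)$, and let $\Delta=1/(8m)\ge4\sqrt\gamma$. An integer position $i$ has *value* $1/2+i\Delta$. Let $P$ be uniform on $N$ points.

Each point has an independent hidden path. The path is a simple random walk from $0$ until it reaches $\pm m$, followed by one final jump of mean zero.

- For part 1, the jump is uniform on $\{-m,\dots,m\}$.
- For part 2, the jump leads to $\pm2m$ and preserves the sign with probability $3/4$.

Let $f^*(x)\in[1/4,3/4]$ be the value of the final position, and let $y$ be Bernoulli with mean $f^*(x)$.

The weak learner exposes the paths gradually. A point is *open at site $i$* if its exposed path ends at $i$, where $|i|<m$, before the final jump. It is *closed* if its whole path is exposed. Let $V(x)$ be the value of the last exposed position. Given the exposed data, the values $f^*(x)$ are independent with means $V(x)$. At open points, the final jump makes their variance at least $1/192$. To *topple* site $i$ is to expose one more step of every open point at $i$, and to close those that reach $\pm m$.

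We fix a sufficiently small $\xi>0$, depending on $\gamma$, $\varepsilon$ and the number of calls, and then take $N$ large. The answers to the booster's statistics form a string of $O(\log N)$ bits, where the implied constant does not depend on $N$. (For a random example, we count the point and the randomness of its label as coins, and record the label in the string.)

Fix the coins and an arbitrary such string. Every query, and the output, is then a function of the data exposed so far. Each concentration estimate below fails with probability $e^{-\Omega(N)}$. A union bound makes all of them hold for every string, including the true one, with probability at least $0.99$. Averaging then lets us fix the paths. To make the weak learner valid in every run, we let it return $f^*$ whenever the prescribed answer would violate Definition 2.1.

We may assume the output $f$ takes values in $[0,1]$. By Hoeffding's inequality,
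$$\operatorname{err}(f)\ge P(\text{open points})/192-\xi.\tag{5}$$
So it suffices to keep many points open.

**Lemma 5.2.** *Suppose that $Q$ sites are toppled in succession, and that points of total mass $z$ are closed by other means. Then the open mass is at least $6^{-\lceil4Q/m^3\rceil}-Q\xi-z$.*

*Proof.* Let $\nu_i$ be the open mass at site $i$. An *ideal* toppling sends exactly $\nu_i/2$ to each neighbour and discards mass that reaches $\pm m$. It is a linear contraction in $\ell_1$. By Hoeffding's inequality, an actual toppling differs from it by at most $\xi$ in $\ell_1$. So it suffices to treat ideal topplings with $z=0$.

Define $u$ by $u_{\pm m}=0$ and $u_i-(u_{i-1}+u_{i+1})/2=\nu_i$. Then $u$ is concave, and initially it equals $u^0_i=m-|i|$. Toppling site $i$ replaces $u_i$ by the average of its neighbours. If the toppled mass is $a$, this lowers $\sum_iu_i$ by $a$ and lowers the energy $\sum_i(u_{i+1}-u_i)^2$ by $2a^2$.

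Initially the sum is $m^2$ and the energy is $2m$. By Cauchy–Schwarz, any sequence of at most $m^3/4$ topplings moves total mass at most $\sqrt{m\cdot m^3/4}=m^2/2$. Afterwards $\sum_iu_i\ge m^2/2$. Concavity gives $u_i\le(1+|i|/m)u_0$, so $u_0\ge m/6$. By concavity again, $u\ge u^0/6$.

The averaging maps are linear and monotone, so this bound can be iterated. After $Q$ topplings, $u\ge6^{-\lceil4Q/m^3\rceil}u^0$. Finally, $u_0=\sum_i(m-|i|)\nu_i\le m\sum_i\nu_i$. ∎

### 5.2 Proof of Part 1

Suppose the booster makes $Q\le m^3/24$ calls, on sets $S_1,\dots,S_Q$. For $c\in[0,1]$ define
$$\psi_c=\big((f^*-c)^2-2\gamma\big)_+,\qquad\rho_c(S)=\mathbb E[\mathbf 1_S\psi_c],\qquad\rho(S)=\min_c\rho_c(S).$$
Let $\lambda=2\gamma/m\le1/(512m^3)$. We first build a class whose best loss on each $S$ is $(\rho(S)-\lambda)_+$. We then add functions that do slightly better on the queried sets while revealing little.

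*The base class.* For each $S$, take $c$ attaining $\rho(S)$. Put $g_S=f^*+\sqrt{\theta\psi_c}$ on $S$ and $g_S=f^*+\sqrt{\psi_c}$ elsewhere, with $\theta\in[0,1]$ chosen so that $L_S(g_S)=(\rho(S)-\lambda)_+$. Then
$$L_{S'}(g_S)\ge\rho(S')-\lambda\quad\text{for every }S'.\tag{6}$$

Each final position has probability at most $1/(2m+1)$. So by Hoeffding's inequality, each value of $f^*$ has mass at most $1/m$. At most one value lies within $\sqrt{2\gamma}$ of the mean of $f^*$ on $S$. Hence $\rho(S)\le W(S)-2\gamma(P(S)-1/m)$, and
$$L_S(g_S)\le\big(W(S)-2\gamma P(S)\big)_+.$$
Thus any class containing all the $g_S$ satisfies the $(\gamma,\gamma)$-condition.

*The answers.* Let $\lambda_t=\lambda+4\xi(Q+1-t)$, with $\xi$ so small that $\lambda_1\le1/(400m^3)$. On call $t$, do the following.

1. Close $\lfloor N/m^3\rfloor$ open points of $S_t$, or all of them if there are fewer.
2. Choose $c$ to minimize the expectation of $\rho_c(S_t)$ given the exposed data. Topple the site whose value is nearest to $c$.
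3. Let $F$ be the closed part of $S_t$. Let $\theta(x)$ equal $1$ outside $F$ and a constant in $[0,1]$ on $F$, chosen so that $\mathbb E[(1-\theta)\psi_c]=\min\{\lambda_t,\rho_c(F)\}$.
4. Let $\bar\psi_c(x)$ be the mean of $\psi_c(x)$, and $\sigma^2(x)$ the variance of $f^*(x)$, given the data now exposed. Set
$$h_t(x)=V(x)+\sqrt{\theta(x)\bar\psi_c(x)-\sigma^2(x)}.$$

The square root is defined. At closed points $\sigma^2=0$. At open points, step 2 ensures $|V-c|\ge\Delta/2$, so $\bar\psi_c-\sigma^2\ge(V-c)^2-2\gamma>0$.

The function $h_t$ is bounded and depends only on exposed data. By construction, $(h_t(x)-f^*(x))^2$ and $\theta(x)\psi_c(x)$ have the same conditional mean. By Hoeffding's inequality, $L_{S_s}(h_t)$ is within $\xi$ of $\mathbb E[\mathbf 1_{S_s}\theta\psi_c]$ for each $s\le t$. In particular,
$$L_{S_s}(h_t)\ge\rho(S_s)-\lambda_t-\xi\qquad(s\le t).\tag{7}$$
We also claim that
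$$L_{S_t}(h_t)\le(\rho(S_t)-\lambda_t+3\xi)_+.\tag{8}$$

If step 1 leaves $S_t$ entirely closed, the left side of (8) equals $(\rho(S_t)-\lambda_t)_+$. Otherwise we apply Hoeffding's inequality twice more. Both applications hold uniformly in $c$, by a finite net, since $\psi_c$ is Lipschitz in $c$. First, the points closed in step 1 give
$$\rho_c(F)\ge\frac{\lfloor N/m^3\rfloor}N\Big(\frac1{192}-2\gamma\Big)-\xi\ge\lambda_t.$$
Second, the choice in step 2 satisfies $\rho_c(S_t)\le\rho(S_t)+2\xi$. Together these prove (8).

The learner returns the best of $h_1,\dots,h_t$ on $S_t$, breaking ties by the smallest index. We append that index to the string in the union bound of Section 5.1.

Let $\mathcal H$ consist of $h_1,\dots,h_Q$ followed by all the $g_S$. By (6)–(8), no later $h_{t'}$ and no $g_S$ has smaller loss on $S_t$ than $h_t$. So each answer is the first minimizer in $\mathcal H$, and is valid. For a deterministic booster, the paths determine the run. In that case $\mathcal H$ is a fixed class, and the learner agrees with a regression oracle for it.

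By Lemma 5.2, the final open mass is at least $1/6-Q\xi-Q/m^3\ge1/12$. Now (5) gives $\operatorname{err}(f)\ge1/2500$. ∎

### 5.3 Proof of Part 2

A query is now a probability vector $w$ on $\mathcal X$. The learner first closes every point with $w_x>1/(\xi N)$. These points have mass at most $\xi$. Let $V$ be the resulting values. If the open points at some site have weight at least $1/4$, the learner topples one such site. It returns the updated values $V'$.

The gain of this answer over the best constant is $\Gamma=\operatorname{Var}_w(f^*)-\mathbb E_w[(V'-f^*)^2]$. Conditional on the data exposed before the toppling, its mean is
$$\operatorname{Var}_w(V)+\sum_xw_x\operatorname{Var}(V'(x))-\sum_xw_x^2\operatorname{Var}(f^*(x)).$$
Changing the path of an open point $x$ changes $\Gamma$ by at most $2w_x$, and $\sum_{x\text{ open}}w_x^2\le1/(\xi N)$. By McDiarmid's inequality, $\Gamma>\gamma$ whenever the first two terms sum to at least $2\gamma$. This holds if a site was toppled, since $\Delta^2/4\ge4\gamma$. It also holds if $\operatorname{Var}_w(V)\ge2\gamma$.

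Consider the remaining case. If the most common value of $V$ has weight $a$, then $2\gamma>\operatorname{Var}_w(V)\ge\Delta^2(1-a)/2$, so $a\ge3/4$. No site was toppled, so closed points have weight at least $1/2$. Closed values lie in $\{1/4,3/4\}$ and open values lie in $(3/8,5/8)$. The open weight $q$ therefore satisfies $q/128\le\operatorname{Var}_w(V)<2\gamma$. Since $|f^*-V|\le3/8$,
$$\sqrt{\operatorname{Var}_w(f^*)}\le\sqrt{2\gamma}+\tfrac38\sqrt{256\gamma}<8\sqrt\gamma\le\sqrt\varepsilon.$$
So in this case every answer is valid.

If $Q\le\frac{m^3}4\lfloor\log_6(1/(1600\varepsilon))\rfloor$, Lemma 5.2 leaves open mass at least $1600\varepsilon-2Q\xi\ge800\varepsilon$. Then (5) gives $\operatorname{err}(f)>2\varepsilon$.

For the bound on rounds, the learner closes the heavy points of every query in the round. It then exposes one step of every open point and returns $V'$ to all the queries. The same argument shows that these answers are valid. The function $\cos(\pi i/2m)$ is an eigenfunction of the walk killed at $\pm m$. So a walk survives $T$ steps with probability at least $\cos(\pi/2m)^T$, which is at least $1600\varepsilon$ for $T\le c_0\gamma^{-1}\ln(1/\varepsilon)$. Again mass at least $800\varepsilon$ stays open, and (5) applies. ∎

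## 6 Generalization Bounds

In this section the learner knows $\mathcal H$, $\varepsilon$ and $\gamma$, and sees $\mathcal D$ only through i.i.d. examples.

**Theorem 6.1.** *Let $\mathcal H$ have pseudodimension at most $d\ge1$ and satisfy the $(\varepsilon,\gamma)$-condition, and let $\delta\in(0,1/2]$. Excess error at most $2\varepsilon$ can be achieved with probability $1-\delta$ from*

1. *$O\big(\frac d{\gamma\varepsilon}\log\frac1\gamma\log\frac d{\gamma\delta}\big)$ examples in general;*
2. *$O\big(d\gamma^{-11/6}\log\frac1\gamma\log\frac d{\gamma\delta}\big)$ examples if $\varepsilon=\gamma$ and $d\ge\gamma^{-1/3}$.*

We use two standard results.

- A $[0,1]$-valued class of pseudodimension $d$ has an $L_1(P)$ $\xi$-net of size at most $e(d+1)(2e/\xi)^d$ (Haussler, 1995).
- Let $\mathcal F$ be a $[0,1]$-valued class with at most $\Pi$ restrictions to any $n$ points. Let $\widehat{\operatorname{err}}(f)$ be the empirical squared error of $f$ minus that of $f^*$. With probability $1-\delta$, every $f\in\mathcal F$ satisfies
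$$\operatorname{err}(f)\le1.1\,\widehat{\operatorname{err}}(f)+O(\ln(\Pi/\delta)/n)\tag{9}$$
(Györfi et al., 2002, Theorem 11.4).

### 6.1 Separating High Values From Low Values

We will locate $f^*(x)$ by repeatedly shortening an interval that contains it.

Let $s_j=2^{-j}/32$ for $j\ge0$. A *window* of level $j$ is an interval $I=[a,b]\subseteq[0,1]$ whose endpoints are multiples of $s_j$ and whose length is between $17s_j$ and $32s_j$. Its *ends* are $[a,a+s_j)$ and $(b-s_j,b]$. Deleting either end gives another window, called a *child*. There are at most $512\cdot2^j$ windows of level $j$, so
$$\sum_{I\text{ of level }j}|I|^2\le512\cdot2^{-j}.\tag{10}$$

For a window with center $t$ and radius $R$, put $r=(f^*-t)/R$. When $f^*$ lies in an end, $7/8\le|r|\le1$.

Form a class $\mathcal U_I$ as follows. Clip each $h\in\mathcal H$ to $I$, apply $v\mapsto(v-t)/R$, and round to the nearest multiple of $1/\lceil1/\gamma\rceil$. These maps are monotone, so $\mathcal U_I$ has pseudodimension at most $d$. Write $\phi_u=2ru-u^2=r^2-(u-r)^2$. Where $|r|\le1$, the rounding changes $\phi_u$ by at most $2\gamma$. A *vote* with $T$ terms is a classifier $\mathbf 1[u_1+\dots+u_T>\theta]$ with $u_i\in\mathcal U_I$ and $\theta\in\mathbb R$.

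**Lemma 6.2.** *There is an absolute constant $c_1>0$ with the following property. Let $\kappa\in(0,1]$ and $\mu\in(0,1/e]$, and let $U$ be a set on which $f^*$ lies in the ends of $I$. Suppose that*

*(a) every atom of $U$ has mass at most $p=c_1\kappa\mu/(d\ln(1/(\kappa\mu)))$;*

*(b) every $S\subseteq U$ with $\mu/2\le P(S)\le2\mu$ and $|\mathbb E[r\mid S]|\le1/4$ admits $u\in\mathcal U_I$ with $\mathbb E[\phi_u\mid S]\ge\kappa/2$.*

*Then some vote with $O(\kappa^{-1}\ln(1/\mu))$ terms agrees with $\mathbf 1[r>0]$ on $U$, except on mass at most $4\mu$.*

*Proof.* Let $\sigma=\operatorname{sign}(r)$. If either sign has mass at most $\mu$ in $U$, a constant vote suffices. Otherwise, for bounded $g$, define
$$\Psi(g)=\min_{\theta_+,\theta_-}\ \mathbb E\big[\mathbf 1_U\ln(1+e^{\theta_\sigma-\sigma g})\big]-\mu(\theta_++\theta_-).$$
The minimum is attained. At the minimizer, the weight $w_0=\mathbf 1_U/(1+e^{\sigma g-\theta_\sigma})$ has integral $\mu$ over each sign. Put $w=w_0/(2|r|)$ on $U$ and $w=0$ elsewhere. Then $0\le w\le1$, $\mathbb E[wr]=0$, and $M:=\mathbb E[w]\in[\mu,8\mu/7]$.

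To use (b), we round $w$ to a set. Let $\xi=\kappa\mu/2000$, and take an $L_1(P)$ $\xi$-net $\mathcal N$ of $\mathcal U_I$ of the size given by Haussler's bound. Cut $U$ into finitely many pieces of mass at most $p$, on each of which $w$ varies by at most $\xi$. Put each piece into $S$ independently, with probability equal to the average $\bar w$ of $w$ on it.

If $|\phi|\le3$ on $U$, then $\mathbb E[(\mathbf 1_S-\bar w)\phi]$ is a sum of independent centered terms bounded by $3p$, with total variance at most $p\,\mathbb E[\bar w\phi^2]$. By Bernstein's inequality, except with probability $2e^{-\Lambda}$ its absolute value is at most
$$\sqrt{2p\Lambda\,\mathbb E[\bar w\phi^2]}+3p\Lambda\le\mathbb E[\bar w\phi^2]/18+12p\Lambda.$$
Take $\Lambda=\ln(4(|\mathcal N|+2))=O(d\ln(1/(\kappa\mu)))$. Then some $S$ obeys this bound for $\phi=1$, for $\phi=r$, and for every $\phi_u$ with $u\in\mathcal N$. Since $|\phi_u-\phi_{u'}|\le4|u-u'|$, passing from $\bar w$ to $w$ and from $\mathcal N$ to $\mathcal U_I$ costs at most $10\xi$. So, for small $c_1$,
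$$|\mathbb E[(\mathbf 1_S-w)\phi]|\le\mathbb E[w\phi^2]/18+\kappa\mu/100$$
for $\phi=1$, for $\phi=r$, and for every $\phi_u$ with $u\in\mathcal U_I$.

The first two cases give $|P(S)-M|\le M/10$ and $|\mathbb E[r\mid S]|\le1/9$. Let $u$ be the function supplied by (b). Since $\phi_u^2\le9u^2$,
$$\mathbb E[w_0(\sigma u-u^2/4)]\ge\mathbb E[w(\phi_u+u^2/2)]\ge0.45\kappa\mu-\kappa\mu/100\ge0.4\kappa\mu.$$

Raising $\sigma g$ by $v\in[-1,1]$ changes the logarithm in $\Psi$ by $\ln(1+w_0(e^{-v}-1))\le w_0(v^2-v)$. Taking $v=\sigma u/4$ gives
$$\Psi(g+u/4)\le\Psi(g)-\kappa\mu/10.$$
The choice $\theta_\pm=\ln\mu$ shows that $\Psi(0)\le\mu+2\mu\ln(1/\mu)$. So after $O(\kappa^{-1}\ln(1/\mu))$ updates we have $\Psi(g)\le0$, which forces $\theta_++\theta_->0$ at the minimizer. Every point of $U$ misclassified by $\mathbf 1[g>\theta_+]$ then has $w_0\ge1/2$. Since $\mathbb E[w_0]=2\mu$, these points have mass at most $4\mu$. ∎

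### 6.2 Proof of Theorem 6.1

Draw two samples of size $n$, where $n$ is a large constant multiple of the stated bound. Put $\ell=\ln(8n/\delta)$. The first sample handles the atoms that are too heavy for Lemma 6.2.

*Starting windows.* Suppose $x$ appears $n_x\ge1$ times in the first sample, with average label $\bar y_x$. Its *starting window* is a shortest window containing
$$J_x=\big[\bar y_x-\sqrt{\ell/n_x},\ \bar y_x+\sqrt{\ell/n_x}\big]\cap[0,1].$$
Unseen points start at $[0,1]$.

By the Hoeffding and Chernoff bounds, the following holds with probability at least $1-\delta/2$. Every $J_x$ contains $f^*(x)$, and $n_x\ge np_x/2$ whenever $np_x\ge8\ell$. We condition on a first sample with these properties.

Neither child of a starting window $I$ contains $J_x$, so $|I|\le\frac{17}{15}|J_x|$. It follows that the radius $R$ of the starting window of $x$ satisfies
$$p_xR^2\le3\ell/n.\tag{11}$$
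(If $np_x<8\ell$, this follows from $R\le1/2$.) Inequality (11) also holds for every shorter window.

*The predictors.* Call a window *terminal* if $R\le1.2\sqrt\varepsilon$. Assign a vote to each nonterminal window. To predict at $x$, begin at its starting window. Delete the lower end if the vote is $1$, and the upper end otherwise. Repeat until the window is terminal, and output its center.

If $f^*(x)$ is never deleted, the squared distance from the output to $f^*(x)$ is at most $1.44\varepsilon$. If it is deleted at window $I$, that squared distance is at most $|I|^2$. So if the vote at each $I$ deletes $f^*(x)$ on mass at most $4\mu_I$, the excess error is at most
$$1.44\varepsilon+4\sum_I\mu_I|I|^2.\tag{12}$$
For each part of the theorem, we exhibit a predictor $f_0$ with few terms and $\operatorname{err}(f_0)\le1.5\varepsilon$.

*The predictor for part 1.* For a nonterminal window, let $U$ be the set of points that satisfy (11) and have $f^*$ in its ends. Take $\kappa=\gamma/R^2$ and $\mu=\varepsilon/10^5$. By (11), condition (a) holds once
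$$n\ge\frac{3\ell d\ln(1/(\gamma\mu))}{c_1\gamma\mu},\tag{13}$$
which our sample size ensures.

For condition (b), let $S\subseteq U$ have $|\mathbb E[r\mid S]|\le1/4$. Then $\operatorname{Var}(f^*\mid S)\ge R^2(\frac{49}{64}-\frac1{16})>\varepsilon$. So some $h\in\mathcal H$ has $L_S(h)<L_S(t)-\gamma P(S)$. Clipping to $I$ only lowers this loss. The corresponding $u$ therefore has $\mathbb E[\phi_u\mid S]\ge\kappa-2\gamma\ge\kappa/2$.

Take the votes from Lemma 6.2. By (10) and (12), $\operatorname{err}(f_0)\le1.44\varepsilon+4096\mu\le1.5\varepsilon$. By (10), the total number of terms is $T=O(\gamma^{-1}\log(1/\gamma))$.

*The predictor for part 2.* We may assume $\gamma$ is below a small constant, since otherwise part 1 suffices. Let $\beta=\gamma^{1/6}$. Call a window *short* if $R\le\beta$, and *long* otherwise.

By (10), short windows have $\sum|I|^2\le4096\beta$. Treat them as in part 1, but with $\mu=\gamma/(10^6\beta)$. The sample size in part 2 satisfies (13) for this $\mu$. Short windows then contribute at most $0.02\gamma$ to the second term of (12), and they use $O(\gamma^{-5/6}\log(1/\gamma))$ terms.

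Let $X_1$ be the set of points whose starting window is long. Only these points visit long windows. By (11), atoms of $X_1$ have mass at most
$$p':=\frac{3\ell}{n\beta^2}\le\frac{c_2\gamma^{3/2}}{d\ln(1/\gamma)},$$
where $c_2$ can be made as small as we like by enlarging the constant in $n$.

There is a pad $K$ of mass at least $\sqrt\gamma/2$. If some atom has mass greater than $\sqrt\gamma$, take that atom. Otherwise, $f^*$ lies in some interval of length $\sqrt\gamma$ with probability at least $\sqrt\gamma/2$. Take a subset of this event with mass between $\sqrt\gamma/2$ and $3\sqrt\gamma/2$. We distinguish two cases.

*Case 1: $W(K\cup X_1)>\gamma P(K\cup X_1)$.* For a long window, let $U$ be the points of $X_1$ with $f^*$ in its ends. Take $\kappa=1$ and $\mu=\gamma^{3/2}/8$. Condition (a) follows from the bound on $p'$.

Let $S$ be as in (b). Lemma 3.3 gives $W(K\cup S)\le\gamma P(K\cup S)$. Add pieces of $X_1$ of mass at most $p'$ to $K\cup S$ until the variance of $f^*$ first exceeds $\gamma$. Lemma 3.2 then gives $h\in\mathcal H$ with
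$$L_S(h)\le p'\le\beta^2\mu/16\le R^2P(S)/8,$$
where the middle inequality uses $d\ge\beta^{-2}$. The corresponding $u$ has $\mathbb E[\phi_u\mid S]\ge\frac{49}{64}-\frac18-2\gamma\ge\frac12$, so (b) holds.

By Lemma 6.2, long windows contribute $O(\gamma^{3/2})$ to (12) and use $O(\beta^{-1}\log(1/\gamma))$ terms. Hence $\operatorname{err}(f_0)\le1.5\gamma$.

*Case 2: $W(K\cup X_1)\le\gamma P(K\cup X_1)$.* On $X_1$, predict the multiple of $\gamma$ in $[0,1]$ nearest to the mean of $f^*$ on $K\cup X_1$. The loss on $X_1$ is at most $\gamma P(X_1)+\gamma P(K)+\gamma^2$. All other points use only short windows.

If $P(K)\le3\sqrt\gamma/2$, the term $\gamma P(K)$ is $O(\gamma^{3/2})$. Otherwise $K$ is an atom. By (11), its starting window has $R^2\le0.4\gamma$, so it is terminal and $K$ lies outside $X_1$. The loss on $K$ together with the term $\gamma P(K)$ is then at most $1.4\gamma P(K)$, which is within the allowance in (12). Either way, $\operatorname{err}(f_0)\le1.5\gamma$.

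In both cases the total number of terms is $T=O(\gamma^{-5/6}\log(1/\gamma))$.

*Empirical risk minimization.* Let $\mathcal F$ contain all predictors whose vote at each window obeys the above bound on its number of terms. For part 2, also allow the output on $X_1$ to be replaced by a multiple of $\gamma$ in $[0,1]$. The first sample determines $\mathcal F$, and $f_0\in\mathcal F$.

By Sauer's lemma, each $\mathcal U_I$ has $(O(n/\gamma))^d$ restrictions to $n$ points. Given its terms, a vote has at most $n+1$ restrictions. So $\ln\Pi=O(Td\log(n/\gamma))$.

Output a minimizer $\hat f\in\mathcal F$ of the empirical squared error on the second sample. Bernstein's inequality gives $\widehat{\operatorname{err}}(f_0)\le1.1\operatorname{err}(f_0)+O(\ln(1/\delta)/n)$ with probability $1-\delta/4$. Combining this with (9) at confidence $1-\delta/4$,
$$\operatorname{err}(\hat f)\le1.21\cdot1.5\varepsilon+O\Big(\frac{Td\log(n/\gamma)+\log(1/\delta)}n\Big)\le2\varepsilon.\qquad∎$$

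### 6.3 A Matching Lower Bound

**Theorem 6.3.** *Let $d\ge4$, and let $\varepsilon$ be below a small absolute constant. In each of the following cases there is a class of pseudodimension at most $d$ for which any learner needs the stated number of examples to reach excess error $2\varepsilon$, with probability $2/3$, on all distributions satisfying the $(\varepsilon,\gamma)$-condition.*

1. *If $\varepsilon\ge2\gamma$, it needs $\Omega(d/(\gamma\varepsilon))$ examples.*
2. *If $\varepsilon=\gamma$, it needs $\Omega(d\gamma^{-11/6})$ examples.*

*Proof.* Take $\eta=1/100$ in part 1 and $\eta=\gamma^{1/6}\le1/100$ in part 2. Put
$$k=\lfloor d/2\rfloor-1,\qquad p=\frac{10^5\gamma\varepsilon}{k\eta^3},\qquad N=\Big\lfloor\frac{k\eta^2}{16\gamma}\Big\rfloor.$$

There are $\lfloor1/(12\eta)\rfloor$ blocks, each containing $N$ *hard* points of mass $p$. On block $i$ we set $f^*(x)=a_i+\eta z_x$, where $a_i=1/4+6\eta(i-1)$ and $z_x\in\{0,1\}$ is unknown. The total hard mass $M$ satisfies $130\varepsilon\le M\eta^2\le521\varepsilon$, so $M<1$.

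The remaining mass is shared equally by $\lceil1/(40\sqrt\gamma)\rceil$ *easy* points. Their values of $f^*$ are known, and equal $0,5\sqrt\gamma,10\sqrt\gamma,\dots$, all below $1/8$. Labels are Bernoulli.

A function belongs to $\mathcal H$ if it equals $f^*$ on the easy points and, for some common $s\in[0,\eta]$, equals $a_i+s$ on each block $i$, with at most $k$ exceptional hard points in total.

No easy point belongs to a shattered set. Order a shattered set of hard points by their thresholds minus $a_i$. Every pattern realized by $\mathcal H$ alternates at most $2k+1$ times along this order. So the pseudodimension is at most $2k+2\le d$.

*The condition holds for every $z$.* Let $W(S)>\varepsilon P(S)$, and let $c$ be the mean of $f^*$ on $S$. Call a hard point of $S$ *far* if $|f^*-c|\ge\eta/2$. The hard points of $S$ that are not far share one value of $f^*$. So if at most $k$ points are far, some $h\in\mathcal H$ has $L_S(h)=0$ and succeeds.

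Otherwise let $h$ equal $f^*$ on $k$ far points. At most one block, the *near* block, has $[a_i,a_i+\eta]$ within distance $2\eta$ of $c$. If it exists, choose $s$ so that $a_i+s$ is the point of that interval nearest to $c$.

The pointwise gain $(c-f^*)^2-(h-f^*)^2$ is nonnegative everywhere. Outside the near block, it is at least $\frac34(c-f^*)^2$. On easy points and on the $k$ corrected points, it equals $(c-f^*)^2$. Let $\Gamma=W(S)-L_S(h)$ be its integral over $S$. We must show that $\Gamma>\gamma P(S)$.

- Suppose $c\ge3/16$. Let $S_0$ be the part of $S$ in the near block, if any. The gain outside $S_0$ is at least $4\gamma$ pointwise, so $\Gamma\ge4\gamma P(S\setminus S_0)$. The corrected points give $\Gamma\ge kp\eta^2/4\ge4\gamma Np\ge4\gamma P(S_0)$. Averaging these bounds gives $\Gamma\ge2\gamma P(S)$.
- Suppose $c<3/16$ in part 1. There is no near block, so $\Gamma\ge\frac34W(S)>\gamma P(S)$.
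- Suppose $c<3/16$ in part 2. The gain is at least $4\gamma$ except possibly on one easy point, whose mass is at most $40\sqrt\gamma$. The corrected points give $\Gamma\ge kp/256\ge4\gamma\cdot40\sqrt\gamma$, because $kp=10^5\gamma^{3/2}$. Averaging again gives $\Gamma\ge2\gamma P(S)$.

*The bits are hard to learn.* Draw $z$ uniformly, and suppose $n\le1/(300p\eta^2)$. Flipping one bit changes the law of the sample by Kullback–Leibler divergence at most $\frac{16}3np\eta^2\le1/50$. By Pinsker's inequality, any estimate of that bit is wrong with probability at least $0.45$.

Estimate each bit by rounding the learner's prediction to the nearer of its two possible values. The expected fraction of wrong estimates is at least $0.45$. So with probability greater than $1/3$, at least a tenth of them are wrong. Each wrong estimate costs at least $p\eta^2/4$, and the excess error is then at least $M\eta^2/40>2\varepsilon$. Hence the learner needs
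$$n>\frac1{300p\eta^2}=\Omega\Big(\frac{d\eta}{\gamma\varepsilon}\Big),$$
which gives both bounds. ∎
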